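\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{An Elementary Proof of the Error Bound for\\ Adversarial Robust Weighted Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasai and Fujisawa bounded the error of a weighted Huber estimator when the covariates are $L$-subGaussian with unknown covariance, the noise has a finite absolute moment, and an adversary corrupts part of the sample. We give a short, self-contained proof of a stronger bound, with explicit constants. The proof evaluates the gradient of the loss at finitely many fixed points and then applies the tangent inequality for convex functions once. It needs neither strong convexity nor empirical process theory. We also show that one hypothesis of the original statement must be rescaled when the Huber threshold is small.
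\end{abstract}

\section{Introduction}
This note concerns the estimation of $\beta^*\in\R^d$ in the contaminated linear model
\begin{align}
\label{model}
y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i,\qquad X_i=x_i+\varrho_i,\qquad i=1,\dots,n.
\end{align}
Here $x_i$ is a clean covariate, $\xi_i$ is noise, and only the pairs $(y_i,X_i)$ are observed. The perturbations $(\varrho_i,\theta_i)$ vanish outside a set $\cO$ of $o$ indices. An adversary chooses $\cO$ and the perturbations after seeing the clean sample.

Efficient estimators for this problem were given in \cite{KKM,DKS,BP,CAT,PJL}. Pensia, Jog and Loh \cite{PJL} proposed filtering the covariates and then running Huber regression. Sasai and Fujisawa \cite{SF} combined this scheme with the weights of \cite{DM}. For subGaussian covariates with unknown covariance $\Sigma$, they obtained a bound with no logarithm of the dimension.

Write $\kappa=\lambda_{\max}(\Sigma^{1/2})/\lambda_{\min}(\Sigma^{1/2})$ for the condition number of $\Sigma^{1/2}$ and $r_\Sigma=\mathrm{Tr}(\Sigma)/\lambda_{\max}(\Sigma)$ for its stable rank. For $\delta\in(0,1)$, put
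\begin{align}
\label{B}
B=\kappa\left(\sqrt{\frac{r_\Sigma}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\sqrt{\frac on}\right).
\end{align}
In its simplest form, the result that we reprove reads as follows. Section \ref{sec:result} contains the general form and a sharper bound.

\begin{theorem}[cf.\ Theorem 1.1 of \cite{SF}]
\label{t:intro}
Let the $x_i$ be i.i.d., centered and $L$-subGaussian with nonsingular covariance $\Sigma$. Let the $\xi_i$ be i.i.d.\ and independent of the covariates, with $\E|\xi_i|\le\sigma$. If $B\le 1/(576L^3)$, then an estimator $\hat\beta$, computed in polynomial time without knowledge of $\Sigma$, satisfies
\[
\|\hat\beta-\beta^*\|_2\le \frac{CL^5\sigma B}{\lambda_{\min}(\Sigma^{1/2})}
\]
with probability at least $1-\delta$, where $C$ is a numerical constant.
\end{theorem}

\begin{remark}
As in \cite{SF}, the general form allows $\xi_i$ to depend on $x_i$. It contains the main theorem of \cite{SF}, Theorem 3.1 there, exactly as printed whenever the Huber threshold is at least $1$. For thresholds near $0$ the printed statement is false, and we prove it with the necessary rescaling; see Remark \ref{r:scale}.
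\end{remark}

The proof in \cite{SF} bounds the gradient of the loss at $\beta^*$ and then bounds the curvature from below, uniformly over a sphere. It relies on generic chaining, the covariance inequality of \cite{KL}, Talagrand's inequality in the form of \cite{Mas}, a truncation function, symmetrization and contraction. The closest alternative analyses also pass through a uniform estimate. Local strong convexity is used in \cite{SZF} and in \cite{PJL}, where it comes from spectral bounds for every large subsample. The short proof in \cite{DNS}, for uncorrupted covariates, derives it from a spreadness property of the design and a covering argument. For corrupted responses, \cite{Chi} bounds the supremum of the empirical loss process.

Two observations remove the need for such an estimate. First,
\begin{align}
\label{dim}
d\le \mathrm{Tr}(\Sigma)/\lambda_{\min}(\Sigma)=\kappa^2r_\Sigma .
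\end{align}
So $B$ already dominates $\sqrt{d/n}$. We may therefore whiten the covariates in the analysis, and a union bound over $e^{O(d)}$ events costs nothing. Second, the minimizers of a convex function can be located from its gradients on a coarse net of one small sphere (Proposition \ref{p:det}), with no estimate between the net points. At a fixed point, the clean Huber gradient is an average of independent subGaussian vectors, and Markov's inequality is enough to control it.

The principle that convexity turns finitely many pointwise estimates into control of a minimizer is classical in fixed-dimensional asymptotics \cite{Pol,Nie,HP}; see \cite{CLY} for a finite-sample argument with nets. Proposition \ref{p:det} is a quantitative instance of this principle, based on Minty's form of the optimality condition \cite{Min}. The net and exponential moment calculations are textbook material \cite{Ver}. The Cauchy--Schwarz treatment of the outliers follows \cite{SF}, and our estimate of the mean gradient adapts a H\"older--Markov calculation made there. All of these steps are proved below.

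Section \ref{sec:method} recalls the estimator, and Section \ref{sec:result} states the theorems. Section \ref{sec:key} lists four propositions, from which Section \ref{sec:main} deduces the theorems. The propositions are proved in Section \ref{sec:props}.

\section{Method}
\label{sec:method}
The estimator is that of \cite{SF}, unchanged. Its inputs are the data, the number $o<n$ and a tuning parameter $\lambda_o>0$. We write $\tau=\lambda_o\sqrt n$ for the Huber threshold. Ties in the minimizations below may be broken arbitrarily.

\subsection{COMPUTE-WEIGHT}
The first step is the semidefinite program
\begin{align}
\label{weights}
\hat w\in\argmin_{w\in\Delta}\lambda_{\max}\Big(\sum_{i=1}^n w_iX_iX_i^\top\Big),\qquad
\Delta=\Big\{w\in\R^n:\ 0\le w_i\le\frac1{n-o},\ \sum_{i=1}^n w_i=1\Big\}.
\end{align}

\subsection{THRESHOLDING}
The second step keeps the indices in $I_{\ge}=\{i:\hat w_i\ge 1/(2n)\}$, giving each the weight $1/n$, and discards the complement $I_<$.

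\begin{lemma}[Lemma 2.1 of \cite{SF}]
\label{l:count}
At most $2o$ indices are discarded.
\end{lemma}
\begin{proof}
The numbers $\frac1{n-o}-\hat w_i$ are nonnegative and sum to $\frac{o}{n-o}$. Those with $i\in I_<$ exceed $\frac1{2(n-o)}$.
\end{proof}

\subsection{WEIGHTED-HUBER-REGRESSION}
Let $h(t)=\max\{-1,\min\{t,1\}\}$, so that $H(t)=\int_0^th(s)\,ds$ is the Huber loss. The last step is the convex program
\begin{align}
\label{huber}
\hat\beta\in\argmin_{\beta\in\R^d}\ \lambda_o^2\sum_{i\in I_{\ge}}H\Big(\frac{y_i-X_i^\top\beta}{\tau}\Big).
\end{align}
A minimizer exists, since the objective is coercive on the span of the retained covariates and constant in the orthogonal directions.

\section{Result}
\label{sec:result}
We use the definition of \cite{SF}, with the $\psi_2$-norm written out.

\begin{definition}[$L$-subGaussian random vector]
A centered random vector $x$ with nonsingular covariance $\Sigma$ is $L$-subGaussian if $z=\Sigma^{-1/2}x$ satisfies
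\begin{align}
\label{subg}
\E\exp\big((z^\top u)^2/L^2\big)\le2\qquad\text{for every unit vector }u.
\end{align}
\end{definition}
Since $\E zz^\top=I$ and $e^t\ge1+t+t^2/2$ for $t\ge0$, condition \eqref{subg} implies
\begin{align}
\label{fourth}
L\ge1\qquad\text{and}\qquad \E(z^\top u)^4\le2L^4 .
\end{align}

\begin{assumption}
\label{a:1}
The pairs $(x_i,\xi_i)$, $i=1,\dots,n$, are independent, and for each $i$:
\begin{itemize}
\item[(i)] $x_i$ is centered and $L$-subGaussian, with nonsingular covariance $\Sigma$;
\item[(ii)] $\E|\xi_i|\le\sigma$, where $\sigma>0$;
\item[(iii)] $\E[h(\xi_i/\tau)x_i]=0$.
\end{itemize}
\end{assumption}

\begin{remark}
This is Assumption 3.1 of \cite{SF}. We have made explicit the independence of the pairs, which is used in the proof there. The pairs need not be identically distributed.
\end{remark}

\begin{theorem}[cf.\ Theorem 3.1 of \cite{SF}]
\label{t:main}
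Under Assumption \ref{a:1}, set
\[
r_1=200L\,\tau\,\frac{\kappa}{\lambda_{\min}(\Sigma^{1/2})}\left(\sqrt{\frac{r_\Sigma}{n}}+\sqrt{\frac{\log(1/\delta)}{n}}+\sqrt{\frac on}\right).
\]
If $\tau\ge72L^4\sigma$ and
\begin{align}
\label{small}
r_1\le\frac{\tau}{2\sqrt3\,L^2\sqrt{\|\Sigma\|_{\op}}},
\end{align}
then, with probability at least $1-\delta$, every solution of \eqref{huber} satisfies $\|\hat\beta-\beta^*\|_2<r_1$.
\end{theorem}

We deduce this from a bound in the prediction norm, in which $\kappa$ multiplies only the contamination term.

\begin{theorem}
\label{t:sharp}
Under Assumption \ref{a:1}, set
\begin{align}
\label{rho}
\rho=48L\left(\sqrt{\frac{d+\log(1/\delta)}{n}}+\kappa\sqrt{\frac on}\right).
\end{align}
If $\tau\ge72L^4\sigma$ and $\rho\le1/(12L^2)$, then, with probability at least $1-\delta$, every solution of \eqref{huber} satisfies $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2\le4\tau\rho$.
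\end{theorem}

\begin{remark}[Comparison with the printed statement]
\label{r:scale}
Theorem 3.1 of \cite{SF} has an unspecified constant $c_1(L)$ in place of $200L$, probability $1-5\delta$, the extra hypotheses $n>2o$ and $r_\Sigma+\log(1/\delta)\le n$, and numerator $1$ in place of $\tau$ in \eqref{small}. For $\tau\ge1$ its hypotheses imply ours, so it holds with $c_1=200L$. For $\tau<1$, Theorem \ref{t:main} gives it with $c_1=200L/\tau$.

The factor $1/\tau$ cannot be avoided. Take $d=1$, $n=19$, $o=9$, $\delta=1/10$, $\beta^*=0$, $\xi_i=0$ and $\sigma=\tau/(72L^4)$. Let the $x_i$ be independent random signs, so that $L=(\log2)^{-1/2}$. Then $r_1$ is a fixed multiple of $c_1\tau$, and all the printed hypotheses hold once $c_1\tau$ is small. Let the adversary replace nine observations by $(y_i,X_i)=(M/2,1/2)$. Problem \eqref{weights} gives each of them weight $1/10$. The clean points share the remaining $1/10$, so at most three of them reach the threshold $1/38$. For $\beta\le M-2\tau$, the derivative of the objective in \eqref{huber} is then at most $\lambda_o^2(3-9/2)/\tau<0$. Hence $\hat\beta>M-2\tau$ surely, and $M$ is arbitrary.
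\end{remark}

\section{Key propositions}
\label{sec:key}
Fix a maximal set $\cN$ of unit vectors in $\R^d$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|\cN|\le5^d$. By maximality, every unit vector $a$ is within $1/2$ of some $u\in\cN$. Then $u^\top a\ge7/8$, and $\|Aa\|_2\le\|Au\|_2+\|A\|_{\op}/2$ for any matrix $A$ with $d$ columns. Thus, for all $v\in\R^d$ and all such $A$,
\begin{align}
\label{net}
\max_{u\in\cN}u^\top v\ge\frac78\|v\|_2,\qquad \|A\|_{\op}\le2\max_{u\in\cN}\|Au\|_2 .
\end{align}
The main proposition is deterministic.

\begin{proposition}
\label{p:det}
Let $f:\R^d\to\R$ be convex and differentiable, and let $\rho>0$. If
\[
\|\nabla f(\rho u)-\rho u\|_2\le\rho/2\qquad\text{for all }u\in\cN,
\]
then every minimizer $\hat v$ of $f$ satisfies $\|\hat v\|_2\le4\rho$.
\end{proposition}

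To apply it, put $z_i=\Sigma^{-1/2}x_i$ and $Z_i=\Sigma^{-1/2}X_i$, and change variables to $v=\Sigma^{1/2}(\beta-\beta^*)/\tau$. The objective in \eqref{huber} becomes $\tau^2f(v)$, where
\begin{align}
\label{f}
f(v)=\frac1n\sum_{i\in I_{\ge}}H\Big(Z_i^\top v-\frac{\xi_i+\sqrt n\,\theta_i}{\tau}\Big).
\end{align}
The corresponding gradient for the full clean sample is
\[
g(v)=\frac1n\sum_{i=1}^nh\Big(z_i^\top v-\frac{\xi_i}{\tau}\Big)z_i .
\]
The next three propositions, all under Assumption \ref{a:1}, give the three approximations in
\[
\rho u\approx\E g(\rho u)\approx g(\rho u)\approx\nabla f(\rho u).
\]

\begin{proposition}
\label{p:mean}
If $\tau\ge72L^4\sigma$ and $0<\rho\le1/(12L^2)$, then $\|\E g(\rho u)-\rho u\|_2\le\rho/3$ for every unit vector $u$.
\end{proposition}

\begin{proposition}
\label{p:dev}
Fix $\rho>0$ and let $n\ge16(d+\log(1/\delta))$. With probability at least $1-\delta$, both of the following hold:
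\begin{align}
\label{dev}
\max_{u\in\cN}\|g(\rho u)-\E g(\rho u)\|_2&\le8L\sqrt{\frac{d+\log(1/\delta)}{n}},\\
\label{cov}
\lambda_{\max}\Big(\frac1n\sum_{i=1}^nz_iz_i^\top\Big)&\le4L^2 .
\end{align}
\end{proposition}

\begin{proposition}
\label{p:out}
If $n>2o$ and \eqref{cov} holds, then $\|\nabla f(v)-g(v)\|_2\le8L\kappa\sqrt{o/n}$ for every $v\in\R^d$.
\end{proposition}

\section{Proofs of the main theorems}
\label{sec:main}
\begin{proof}[Proof of Theorem \ref{t:sharp}]
Since $L\ge1$ and $\rho\le1/(12L^2)$, both square roots in \eqref{rho} are at most $1/576$. So the conditions on $n$ in Propositions \ref{p:dev} and \ref{p:out} hold. Consider the event of Proposition \ref{p:dev}, which depends only on the clean sample. On this event, Propositions \ref{p:mean}--\ref{p:out} give, for all $u\in\cN$,
\[
\|\nabla f(\rho u)-\rho u\|_2\le\frac\rho3+8L\left(\sqrt{\frac{d+\log(1/\delta)}{n}}+\kappa\sqrt{\frac on}\right)=\frac\rho3+\frac\rho6=\frac\rho2 .
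\]
Now apply Proposition \ref{p:det} to the minimizer $\hat v=\Sigma^{1/2}(\hat\beta-\beta^*)/\tau$ of \eqref{f}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:main} and \ref{t:intro}]
Condition \eqref{small} says that $B\le1/(400\sqrt3\,L^3\kappa)$, so $B\le1/(576L^3)$ in both theorems. By \eqref{dim} and $\kappa\ge1$, we have $\rho\le48LB\le1/(12L^2)$. Theorem \ref{t:sharp} then gives, with probability at least $1-\delta$,
\[
\|\hat\beta-\beta^*\|_2\le\frac{4\tau\rho}{\lambda_{\min}(\Sigma^{1/2})}\le\frac{192L\tau B}{\lambda_{\min}(\Sigma^{1/2})}<r_1 .
\]
For Theorem \ref{t:intro}, take $\tau=72L^4\sigma$. Assumption \ref{a:1}(iii) holds there because $x_i$ is centered and independent of $\xi_i$. The estimator consists of a semidefinite program and a convex quadratic program, which can be solved in polynomial time to the accuracy specified in Remark \ref{r:approx}.
\end{proof}

\section{Proofs of Propositions \ref{p:det}--\ref{p:out}}
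\label{sec:props}
\subsection{Proof of Proposition \ref{p:det}}
By \eqref{net}, choose $u\in\cN$ with $u^\top\hat v\ge\frac78\|\hat v\|_2$. Put $q=\nabla f(\rho u)/\rho$, so that $\|q-u\|_2\le\frac12$. Convexity gives
\begin{align}
\label{tangent}
\rho\,q^\top(\hat v-\rho u)\le f(\hat v)-f(\rho u)\le0 .
\end{align}
Therefore
\[
\Big(\frac78-\frac12\Big)\|\hat v\|_2\le q^\top\hat v\le\rho\,q^\top u\le\frac32\rho,
\]
that is, $\|\hat v\|_2\le4\rho$. \qed

\subsection{Proofs of Propositions \ref{p:mean}, \ref{p:dev} and \ref{p:out}}
\subsubsection{Proof of Proposition \ref{p:mean}}
It suffices to treat one summand of $g$, so we drop the index $i$. Put $t=\rho z^\top u$ and $\zeta=\xi/\tau$. Since $\E[tz]=\rho u$ and $\E[h(-\zeta)z]=0$,
\[
\E[h(t-\zeta)z]-\rho u=\E[Rz],\qquad R=h(t-\zeta)-h(-\zeta)-t .
\]
As $h$ is nondecreasing and $1$-Lipschitz, $|R|\le|t|$. As $h$ is the identity on $[-1,1]$, $R$ vanishes outside the event $D=\{|t|>1/2\}\cup\{|\zeta|>1/2\}$. Markov's inequality gives $\Prob(D)\le4\rho^2+2\sigma/\tau\le1/(18L^4)$. For any unit vector $a$, H\"older's inequality and \eqref{fourth} now yield
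\[
|\E[Rz^\top a]|\le\rho\,\big(\E(z^\top u)^4\big)^{1/4}\big(\E(z^\top a)^4\big)^{1/4}\,\Prob(D)^{1/2}\le\rho\sqrt{\frac{2L^4}{18L^4}}=\frac\rho3 .
\]
Hence $\|\E[Rz]\|_2\le\rho/3$. \qed

\subsubsection{Proof of Proposition \ref{p:dev}}
Put $s=4d+\log(1/\delta)\le n/4$ and $\eta=\sqrt{s/n}$. Fix $u,a\in\cN$ and let $Y_i=h(\rho z_i^\top u-\xi_i/\tau)\,z_i^\top a/L$. These variables are independent, and $\E e^{Y_i^2}\le2$ by \eqref{subg} and $|h|\le1$. The inequality $e^t\le t+e^{t^2}$, valid for all real $t$, and Jensen's inequality give
\[
\E e^{\eta Y_i}\le\eta\E Y_i+2^{\eta^2}\le1+\eta\E Y_i+\eta^2\le e^{\eta\E Y_i+\eta^2},
\]
where we used $\eta\le1$. By Markov's inequality, this bound and \eqref{subg} imply, respectively,
\begin{align*}
\Prob\Big(\frac1n\sum_{i=1}^n(Y_i-\E Y_i)>2\eta\Big)&\le e^{n\eta^2-2n\eta^2}=e^{-s},\\
\Prob\Big(\frac1n\sum_{i=1}^n(z_i^\top u)^2>L^2\Big)&\le2^ne^{-n}\le e^{-n/4}\le e^{-s}.
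\end{align*}
As $u$ and $a$ range over $\cN$, there are at most $25^d+5^d\le e^{4d}$ such events. With probability at least $1-\delta$, none occurs. In that case the first part of \eqref{net} bounds the left side of \eqref{dev} by $\frac{16}{7}L\eta$, which is less than the right side. The second part, applied to the matrix with rows $z_i^\top/\sqrt n$, gives \eqref{cov}. \qed

\subsubsection{Proof of Proposition \ref{p:out}}
Let $a$ be a unit vector. We have $1/n\le2\hat w_i$ on $I_{\ge}$, and the uniform weights on the complement of $\cO$ are feasible in \eqref{weights}. Together with \eqref{cov} and $n-o>n/2$, these facts give
\begin{align}
\label{kept}
\frac1n\sum_{i\in I_{\ge}}(Z_i^\top a)^2
\le\frac{2\lambda_{\max}\big(\sum_{i}\hat w_iX_iX_i^\top\big)}{\lambda_{\min}(\Sigma)}
\le\frac{2\lambda_{\max}\big(\sum_{i\notin\cO}x_ix_i^\top\big)}{(n-o)\lambda_{\min}(\Sigma)}
\le16L^2\kappa^2 .
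\end{align}
In $\nabla f(v)-g(v)$, the terms with $i\in I_{\ge}\setminus\cO$ cancel. Since $|h|\le1$,
\[
|a^\top(\nabla f(v)-g(v))|\le\frac1n\sum_{i\in\cO\cap I_{\ge}}|Z_i^\top a|+\frac1n\sum_{i\in\cO\cup I_<}|z_i^\top a| .
\]
The first sum has at most $o$ terms, and by Lemma \ref{l:count} the second has at most $3o$. By the Cauchy--Schwarz inequality, \eqref{kept} and \eqref{cov}, the right side is at most $4L\kappa\sqrt{o/n}+2L\sqrt{3o/n}\le8L\kappa\sqrt{o/n}$. \qed

\begin{remark}[Inexact optimization]
\label{r:approx}
Theorems \ref{t:intro} and \ref{t:main} remain true if $\hat w\in\Delta$ attains the minimum in \eqref{weights} up to a factor $5/4$ and $\hat\beta$ attains the minimum in \eqref{huber} up to an additive error $\lambda_o^2$. The constant $16$ in \eqref{kept} becomes $20$, and $\sqrt{20}+2\sqrt3<8$, so Proposition \ref{p:out} is unchanged. The zero in \eqref{tangent} becomes $1/n\le\rho^2/48^2$. This gives $\|\hat v\|_2\le4.01\rho$, which suffices because $4.01\times48<200$.
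\end{remark}

\end{document}
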